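# How a Network of BCM Neurons Divides Itself Among Mixture Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a laterally connected network of triplet BCM neurons, every assignment of neurons to mixture components is stable. Stability therefore cannot tell us how many neurons each component receives. We compute these numbers for a large population with uniform inhibition of any fixed strength, orthogonal class means and small random initial weights. Each class recruits its neurons in one short burst, and all remaining neurons fall silent. When the means have equal length and the weights start uniformly in a ball of dimension $N\ge4$, a class of probability $\alpha$ receives a share proportional to $\alpha^{(N+1)/(N+3)}$. When the weights start from a smooth bump distribution, the share is proportional to $\alpha$ itself. We determine the leading constants and give complete proofs.

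---

Lawlor and Zucker [6] introduced the triplet BCM rule, a variant of the Bienenstock–Cooper–Munro rule [1] whose stable states are selective for one component of a mixture. To find several components at once, they connect several neurons by lateral inhibition. They show that these connections leave the stable responses unchanged. In an experiment with two neurons, they also observe that the connections strongly affect which stable state is reached. We ask what becomes of this experiment when there are many neurons. *How many neurons does each component of the mixture get?*

Our main result is an asymptotic formula for this number when the initial weights are small. It is a power of the class probability. The exponent does not depend on the strength of the inhibition, the number of classes or the noise within a class. It depends only on how the distribution of initial weights vanishes at the edge of its support. Moreover, most neurons never become selective, although the selective states are the only stable ones. Inhibition carries these neurons to the attracting side of the degenerate equilibrium at zero.

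Earlier work on BCM networks is mostly about equilibria. Cooper and Scofield [3] introduced mean-field inhibition into the theory, and Intrator and Cooper [5] gave the objective function and its stable points. Castellani, Intrator, Shouval and Cooper [2] showed that lateral connections preserve the stable responses and alter the probability of reaching them. Ocker and Buice [8] computed basins of attraction for a single nonlinear Hebbian neuron with an orthogonal input tensor. We know of no earlier formula for the outcome in an interacting BCM population. For self-organizing maps, such formulas are called magnification laws. The best known is the exponent $2/3$ of Ritter and Schulten [9], which follows from a stationarity condition. Here every allocation is stationary, so the whole trajectory must be followed.

Two ideas come from elsewhere. Identical Riccati equations with a common input evolve by Möbius maps, a fact that underlies the reduction of oscillator arrays in [11, 7]. Small initial weights cause tensor components to be learned one at a time, as studied for instance in [4].

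The article proceeds as follows:

- Notation, and the two families of initial weights
- The triplet BCM network and its population limit
- The connection with the Riccati equation
- The allocation law and its proof
- The consequence for finite networks with noisy updates

## 1 Notation for Mixtures and Initial Weights

Inputs $\mathbf d\in\mathbb R^N$ come from a mixture $\sum_{k=1}^K\alpha_kP_k$ with $\alpha_k>0$. Each $P_k$ has finite second moments and mean $\mathbf d_k$. We assume that the means are nonzero and orthogonal, and choose coordinates so that $\mathbf d_k=\sigma_k\mathbf e_k$ with $\sigma_k>0$. The whitening map in [6, Section 1] puts any linearly independent means in this form, with $\sigma_k=\alpha_k^{-1/2}$.

A neuron starts with weights $\delta\xi$, where $\delta$ is small and $\xi$ is a random point of the unit ball. We write
$$\lambda_k=\alpha_k\sigma_k^2,\qquad \delta_k=\sigma_k\delta,\qquad Q(y)=\Pr(y\xi_1>1).$$
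The letter $C$ denotes positive constants that do not depend on $\delta$, on time or on the neuron. Positive and negative parts are written $x^+$ and $x^-$.

### 1.1 Two Families of Initial Weights

For each family we define a location $y_\delta$, a width $\varepsilon$ and a profile $S$ that describe the relevant part of the tail.

**Case 1: power edge.** The density of $\xi$ is proportional to $(1-|\xi|^2)^a$, where
$$a\ge0,\qquad \nu:=a+\tfrac{N+1}2>2 .$$
This includes the uniform distribution when $N\ge4$. The density of $\xi_1$ is proportional to $(1-s^2)^{\nu-1}$, so as $h\downarrow0$,
$$Q(1+h)\sim bh^\nu,\qquad b=\frac{2^{\nu-1}\Gamma(\nu+\frac12)}{\sqrt\pi\,\Gamma(\nu+1)} .$$
Set $y_\delta=1$, $\varepsilon=(\delta/b)^{1/(\nu+1)}$ and $S(r)=(r^+)^\nu$.

**Case 2: smooth bump.** The density of $\xi$ is proportional to $\exp(-1/(1-|\xi|^2))$. By Laplace's method, as $s\uparrow 1$ the density of $\xi_1$ is asymptotic to a constant times $(1-s^2)^{N-1}e^{-1/(1-s^2)}$. Hence, for some $b'>0$,
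$$Q(1+h)\sim b'h^{N+1}e^{-1/(2h)},\qquad \int_0^{1+h}Q\sim2h^2Q(1+h).$$
Set $\varepsilon=1/(2\log^2(1/\delta))$ and $S(r)=e^r$, and define $y_\delta$ by $Q(y_\delta)=\delta/\varepsilon$. Then $2(y_\delta-1)^2\sim\varepsilon$.

In both cases put $p=\delta/\varepsilon$. As $\delta\to0$,
$$y_\delta\to1,\qquad p=o(\varepsilon^2),\qquad Q(y_\delta+\varepsilon r)/p\to S(r)\ \text{ locally uniformly in }r. \tag{1}$$
In Case 2 we also have, for each fixed $r$,
$$\int_0^{y_\delta+\varepsilon r}Q\sim\delta e^r. \tag{2}$$

**Lemma 1.1.** Fix $A>0$ and define the caps $\mathcal C_k=\{\xi:(y_\delta+(A+1)\varepsilon)\,\xi_k>1\}$. For small $\delta$:

(a) $\Pr(\mathcal C_k)\le Cp$. On $\mathcal C_k$ the coordinates other than $\xi_k$ are uniformly $o(1)$.

(b) Suppose a measurable subset of $\mathcal C_k$ meets each line parallel to $\mathbf e_k$ in a set of diameter at most $D$. Then its probability is at most $CDp/\varepsilon$.

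(c) For $0\le y\le y_\delta+A\varepsilon$, we have $E[(1-y\xi_k)^{-2};\,(y+\varepsilon)\xi_k\le1]\le C$.

*Proof.* Part (a) follows from (1) and $|\xi|\le1$.

For (b), write $\mathcal C_k=\{\xi_k>s_0\}$ and let $f$ be the density of $\xi_k$. The joint density is nonincreasing in $\xi_k>0$, so the probability is at most $Df(s_0)$. For the same reason, $\varepsilon f(s_0)\le\Pr(\xi_k>s_0-\varepsilon)$, which is at most $Cp$ by (1).

For (c), put $h=y_\delta+A\varepsilon-1$. If $\xi_k\le1-2h$, then $1-y\xi_k\ge(1-\xi_k)/2$, and $E[(1-\xi_k)^{-2}]$ is finite. The event $\xi_k>1-2h$ has probability $O(p)$ in Case 1 and $\delta^{1/2+o(1)}$ in Case 2, hence $O(\varepsilon^2)$ in both. On that event, the restriction $(y+\varepsilon)\xi_k\le1$ gives $1-y\xi_k\ge\varepsilon/2$. ∎

We will often use that at most one coordinate of $\xi$ exceeds $3/4$ in absolute value.

## 2 Introduction to BCM Networks

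We take the network of [6] with $n$ neurons and the uniform inhibitory matrix $L=-\frac gn\mathbf 1\mathbf 1^T$. The condition $|L|<1$ used there means $g<1$, but we allow any $g>0$. Put
$$\beta=\frac g{1+g}\in(0,1).$$
Since $(\mathrm{Id}-L)^{-1}=\mathrm{Id}-\frac\beta n\mathbf 1\mathbf 1^T$, neuron $i$ responds to $\mathbf d$ with $\langle\mathbf m_i-\beta\bar{\mathbf m},\mathbf d\rangle$, where $\bar{\mathbf m}$ is the average weight vector.

**Definition 2.1 (Triplet BCM network).** At each step, draw a fresh class and three independent samples $\mathbf d^{(1)},\mathbf d^{(2)},\mathbf d^{(3)}$ from it. Let $c_i^{(j)}$ be the response of neuron $i$ to $\mathbf d^{(j)}$. With step size $\gamma$, the update is
$$\mathbf m_i\leftarrow\mathbf m_i+\gamma\,c_i^{(2)}\big(c_i^{(3)}-\theta_i\big)\mathbf d^{(1)}. \tag{3}$$
As in [6], $\theta_i$ is the expectation of $c_i^{(1)}c_i^{(2)}$ at the current weights.

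For one neuron, let $w_k=\langle\mathbf m,\mathbf d_k\rangle$ and let $c_k$ be its mean response to class $k$. The expected update is $\dot{\mathbf m}=\sum_k\alpha_kc_k(c_k-\theta)\mathbf d_k$. For a large network, we label each neuron by its initial point $\xi$ and replace the average over neurons by the expectation $E$ over $\xi$. Section 6 justifies both replacements.

**Definition 2.2 (BCM population).** The functions $w_k(t,\xi)$ solve
$$\dot w_k=\lambda_k\phi_k,\qquad w_k(0)=\delta_k\xi_k, \tag{4}$$
where
$$\phi_k=c_k(c_k-\theta),\qquad \theta=\sum_l\alpha_lc_l^2,\qquad c_k=w_k-I_k,\qquad I_k=\beta E[w_k]=gE[c_k].$$
A neuron *becomes selective for class $k$* if $\mathbf c=(c_1,\dots,c_K)$ tends to $\mathbf e_k/\alpha_k$. It *falls silent* if $\mathbf c\to0$.

Equation (4) is a polynomial differential equation in the space of continuous functions of $\xi$, so it has a unique local solution. We have $\dot w_k\ge0$ when $c_k\le0$, and $\dot w_k\le0$ when $c_k\ge1/\alpha_k$. Thus the supremum $W$ of $|w_k|$ up to any time satisfies $W\le\max(\delta_k,\beta W+1/\alpha_k)$. It follows that
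$$|w_k|\le\max\big(\delta_k,(1+g)/\alpha_k\big), \tag{5}$$
and the solution exists for all time.

For comparison, when $g=0$ only a fraction $2^{-K}$ of the neurons falls silent. Indeed,
$$\frac d{dt}\sum_l\frac{\alpha_lw_l}{\lambda_l}=\theta\Big(1-\sum_l\alpha_lc_l\Big), \tag{6}$$
so $\mathbf c\to0$ forces $\int\theta<\infty$. For $g=0$, a positive response satisfies $\dot c_k\ge-\lambda_k\theta c_k$ and then cannot tend to zero. A neuron with no positive response does tend to zero.

## 3 Connection Between BCM Networks and the Riccati Equation

Let $F_k=\dot I_k=\beta\lambda_kE[\phi_k]$. Each response obeys
$$\dot c_k=\lambda_kc_k^2-F_k(t)-\lambda_k\theta c_k. \tag{7}$$
While a neuron is weakly active, the last term is small. Without that term, all neurons solve the same Riccati equation, whose solutions are described by three functions.

**Definition 3.1 (Riccati variables).** Let
$$\dot z_k=\lambda_kz_k^2-F_k,\quad z_k(0)=0,\qquad v_k=\exp\Big(\lambda_k\int_0^tz_k\Big),\qquad y_k=\lambda_k\delta_k\int_0^tv_k^2 .$$

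When the class is fixed, we drop the index from $z,v,y,F,I,\lambda,\alpha$ and $\sigma$. Differentiation shows that the solution of $\dot X=\lambda X^2-F$ starting at $\delta_ks$ is
$$X(t,s)=z+\frac{\delta_kv^2s}{1-ys}\qquad(ys<1). \tag{8}$$
In this approximation, neuron $\xi$ leaves the neighborhood of zero when $y$ reaches $1/\xi_k$.

To measure the effect of the omitted term, put $x=c_k-z$ and $u=x/(\delta_kv^2+yx)$. Then $u(0)=\xi_k$. As long as the denominator is positive, we have $1-yu>0$ and
$$x=\frac{\delta_kv^2u}{1-yu},\qquad \dot u=-\lambda\theta\Big[(1-yu)u+(1-yu)^2\frac z{\delta_kv^2}\Big]. \tag{9}$$

By symmetry $I(0)=0$, so $I=\lambda\int_0^tz^2-z$. We also have $I=g(z+E[x])$. Put $\omega=(1-\beta)\lambda\int_0^tz^2$ and use $y$ as the time variable. This gives the exact equations
$$z=\omega-\beta E[x],\qquad \frac{dv}{dy}=\frac z{\delta_kv},\qquad \frac{d\omega}{dy}=\frac{(1-\beta)z^2}{\delta_kv^2}. \tag{10}$$
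To count the neurons of class $k$, we will estimate $E[x]$ and find the value at which $y$ stops.

## 4 Inhibition Allocates Neurons According to Class Probability

Two constants enter the answer. Both depend only on $g$ and on the distribution of $\xi$.

**Definition 4.1 (Contraction before the burst).** For $0\le y\le1$, let $B(y)=E[\xi_1/(1-y\xi_1)]$, and let $q$ solve
$$q'=(1-\beta)(q-\beta B)^2-2q(q-\beta B),\qquad q(0)=0. \tag{11}$$
Set $v_*=\exp\int_0^1(q-\beta B)\,dy$.

The function $B$ is continuous and increasing, with $B(0)=0$. The right side of (11) is nonnegative at $q=0$ and vanishes at $q=\beta B$. So $q$ exists on $[0,1]$ with $0\le q\le\beta B$, and $0<v_*\le1$.

**Definition 4.2 (Burst profile).** Let $U$ be the positive solution of
$$UU''+\beta U'^2=-S',\qquad U(-\infty)=1,\quad U'(-\infty)=0, \tag{12}$$
and let $s_*$ be the point where $U$ reaches zero.

For $V=U^{1+\beta}$, this problem reads
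$$V(s)=1-(1+\beta)\int_{-\infty}^s(s-r)\,S'(r)\,V(r)^{-\frac{1-\beta}{1+\beta}}\,dr. \tag{13}$$
The contraction principle gives a unique solution for very negative $s$, and it continues as long as $V$ stays away from zero. Equation (13) gives $V\le1-(1+\beta)\int_{-\infty}^sS$, while (12) gives $(U^2)''\ge-2S'$. Hence $s_*$ is finite, and
$$\frac12\le\int_{-\infty}^{s_*}S\le\frac1{1+\beta}.$$
Also $U$ is concave, so $U/|U'|\to0$ at $s_*$.

**Theorem 4.3.** Fix $g>0$ and a mixture with nonzero orthogonal means. For all sufficiently small $\delta$, every neuron of the BCM population either becomes selective for one class or falls silent. Let $\pi_k$ be the fraction that becomes selective for class $k$. As $\delta\to0$,
$$\pi_k\sim b^{\frac1{\nu+1}}s_*^\nu\Big(\frac{v_*^2}\beta\,\alpha_k\sigma_k\,\delta\Big)^{\frac\nu{\nu+1}}\qquad\text{in Case 1},$$
$$\pi_k\sim\frac{2e^{s_*}v_*^2}\beta\;\alpha_k\sigma_k\,\delta\log^2\frac1\delta\qquad\text{in Case 2}.$$

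*Proof.* See Section 5. ∎

For means of equal length, the theorem gives
$$\frac{\pi_k}{\pi_l}\to\Big(\frac{\alpha_k}{\alpha_l}\Big)^{\frac{N+1}{N+3}}\ \text{ for the uniform ball with }N\ge4,\qquad \frac{\pi_k}{\sum_l\pi_l}\to\alpha_k\ \text{ for the bump}.$$
In the second case, the selective neurons reproduce the mixture weights.

An informal balance explains the exponent in Case 1. The neurons with $\xi_k>1-h$ make up a fraction of order $h^\nu$, and they leave zero during a time of order $h/(\lambda_k\delta_k)$. Each then responds at level $1/\alpha_k$. Their inhibition suppresses the other neurons in a time of order $\alpha_k/(\lambda_kh^\nu)$. The two times agree when $h^{\nu+1}$ is of order $\alpha_k\delta_k$. The learning speed $\lambda_k$ cancels.

## 5 Dynamics of the Population

We first rescale the burst profile for each class. Put $\mu_k=\alpha_k\sigma_kv_*^2/\beta$ and
$$\hat v_k(r)=v_*U\big(r\mu_k^{-1/(\nu+1)}\big)\ \text{ in Case 1},\qquad \hat v_k(r)=v_*U(r-\log\mu_k)\ \text{ in Case 2}.$$
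Then
$$\hat v_k\hat v_k''+\beta\hat v_k'^2=-\frac\beta{\alpha_k\sigma_k}S'. \tag{14}$$
Let $r_k$ be the point where $\hat v_k$ reaches zero. Both formulas in Theorem 4.3 say that
$$\pi_k\sim p\,S(r_k). \tag{15}$$

Use $A=2+\max_k|r_k|$ in Lemma 1.1, and put $\rho=\varepsilon\sqrt p$. By (1),
$$p^2\ll\delta\ll p\ll\rho\ll\sqrt p\ll\varepsilon,\qquad \rho/\varepsilon=\delta/\rho=\sqrt p .$$
Let $t^*$ be the first time at which one of the following inequalities fails for some class, with $t^*=\infty$ if none ever fails:
$$F_k>0,\qquad y_k<y_\delta+A\varepsilon,\qquad t|z_k|<p^{-1/2}. \tag{16}$$
They hold at $t=0$, since there $E[\theta c_k]=0$ by symmetry. **In Lemmas 5.1–5.6, all times are less than $t^*$ and $\delta$ is sufficiently small.** Lemma 5.7 shows that $t^*=\infty$.

### 5.1 Sleeping and Waking Neurons

Define
$$Y_k=y_k+\frac{\delta_kv_k^2}{|z_k|}\quad(t>0),\qquad \zeta=\max_k\big(|z_k|+\delta_kv_k^2\big).$$

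**Lemma 5.1.** For each class $k$:

(a) $z<0$ for $t>0$. The functions $v$ and $Y$ decrease, and $|z|/v=\int_0^tF/v$ increases.

(b) $z-\delta_kv^2\le c_k\le1/\alpha$, and a nonpositive response stays nonpositive. If $y\xi_k<1$, then
$$c_k^+\le X(t,\xi_k)^+\le\frac{\delta_kv^2}{1-y\xi_k}.$$
If $t>0$ and $c_k(t)>0$, then $Y(t)\xi_k>1$.

(c) $|z|+\lambda\int_0^tz^2=I\le gE[c_k^+]\le C\delta+CQ(y+\varepsilon)\le Cp$. In particular, $\zeta\le Cp$.

(d) If $\xi_k\le3/4$, then $c_k^+\le8\delta_kv^2$ and $|c_k|\le8\zeta$. Outside $\mathcal C_k$, we have $1-y\xi_k\ge\varepsilon/2$ and $c_k\le Cp$. Also $E[c_k^2;\,\xi\notin\mathcal C_k]\le C\zeta^2$.

*Proof.* Part (a) follows from $\frac d{dt}(z/v)=-F/v$ and $\dot Y=-\delta_kv^2F/z^2$.

For (b), equation (7) gives $\dot c_k<0$ at $c_k=0$ and at $c_k=1/\alpha$. Where $c_k<0$, it gives $\dot c_k\ge\lambda c_k^2-F$. So $c_k$ cannot pass below the negative solution $X(t,-1)$, which is at least $z-\delta_kv^2$. If $c_k(t)>0$, then $c_k>0$ on $[0,t]$, and there $\dot c_k\le\lambda c_k^2-F$. This gives the comparison with $X(t,\xi_k)$. Finally, $Y\xi_k\le1$ implies $y\xi_k<1$ and, by (8), $X(t,\xi_k)\le0$.

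For (c), apply (b) and Lemma 1.1(c) where $(y+\varepsilon)\xi_k\le1$, and use $c_k\le1/\alpha$ elsewhere. Part (d) follows from (b), the bound on $y$ in (16), and Lemma 1.1(c). ∎

A neuron *wakes in class $k$* when $c_k$ first reaches $\rho$. It is *asleep* until it wakes in some class. By Lemma 5.1(d), only neurons in $\mathcal C_k$ can wake in class $k$. The caps are disjoint, so no neuron wakes in two classes.

**Lemma 5.2.**

(a) While a neuron is asleep, $\int_0^t\theta\le C\rho$.

(b) If a neuron wakes in class $k$ at time $t_w$, then $c_k$ stays positive. For $t\ge t_w+C/\rho$, the deficit $\chi=1/\alpha_k-c_k$ satisfies
$$0\le\chi\le Cp,\qquad \dot\chi\le-\chi/C+C\zeta^2+F_k. \tag{17}$$

*Proof.* A sleeping neuron has $|c_l|\le\rho$ and $|w_l|\le2\rho$ for all $l$. Integrating (6) gives (a).

For (b), Lemma 5.1(d) gives $\theta_0:=\sum_{l\ne k}\alpha_lc_l^2\le C\zeta^2\le Cp^2$. We have $0\le w_k-c_k\le Cp$ and
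$$\dot w_k=\lambda c_k\big(c_k(1-\alpha c_k)-\theta_0\big).$$
When $\rho\le w_k\le1/\alpha-p$, we have $w_k/2\le c_k\le w_k$ and $w_k(1-\alpha w_k)\ge p/C$. Therefore $\dot w_k\ge\frac\lambda8w_k^2(1-\alpha w_k)$ on this interval. Since $w_k(t_w)\ge\rho$, the weight crosses the interval within time $C(1/\rho+\log(1/p))\le C/\rho$, and it cannot cross back. This gives the bound on $\chi$. The differential inequality follows from $\dot\chi=-\lambda\alpha c_k^2\chi+\lambda\theta_0c_k+F$. ∎

### 5.2 Phase 1: The Burst

**Lemma 5.3.** Fix a class $k$ and $\eta>0$. The following estimates hold uniformly over the times at which $v\ge\eta$.

(a) If $y\le1-\varepsilon$, then $E[x]=\delta_kv^2(B(y)+o(1))$.

(b) The fraction of neurons that have woken in class $k$ is $Q(y)+o(p)$, and $E[x]=Q(y)/\alpha+o(p)$.

*Proof.* Constants here may depend on $\eta$. While $|u|\le2$, the bracket in (9) is at most $C(1+p/\delta)\le C/\varepsilon$ in absolute value. The denominator defining $u$ cannot approach zero while $u$ is bounded. By Lemma 5.2(a) and continuity, every neuron therefore satisfies
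$$yu<1,\qquad |u-\xi_k|\le C\rho/\varepsilon=C\sqrt p \tag{18}$$
up to its waking time.

Neurons that have woken in another class have total probability $O(p)$. They satisfy $\xi_k\le3/4$ and $|x|\le Cp$. Their contributions to $E[x]$ and to $\delta_kv^2B(y)$ are thus $O(p^2)=o(\delta)$, and we ignore them.

In (a), no neuron has woken in class $k$, because $c_k\le\delta_k/\varepsilon<\rho$. For a sleeping neuron, (18) and $1-y\xi_k\ge\varepsilon$ give
$$\Big|\frac u{1-yu}-\frac{\xi_k}{1-y\xi_k}\Big|\le\frac{C\sqrt p}{\varepsilon\,(1-y\xi_k)}.$$
The right side has expectation $o(1)$. With (9), this proves (a).

For (b), a neuron waking in class $k$ has $x\ge\rho$ at that time. By (9), $0<1-yu\le C\delta/\rho=C\sqrt p$, so
$$y(t_w)\,\xi_k=1+O(\sqrt p).$$
During the next $C/\rho$ units of time, $y$ grows by at most $C\delta/\rho=C\sqrt p$. Conversely, (18) shows that a sleeping neuron has $y\xi_k\le1+C\sqrt p$. So for a suitable constant $C_0$:

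- neurons with $y\xi_k>1+C_0\sqrt p$ have woken in class $k$, and have $x=1/\alpha+O(p)$ by (17);
- neurons with $y\xi_k<1-C_0\sqrt p$ have not woken in class $k$.

The remaining band lies in $\mathcal C_k$. Its probability is $O(p\sqrt p/\varepsilon)=o(p)$ by Lemma 1.1(b), and $x$ is bounded on it.

It remains to bound the contribution of sleeping neurons. Those in $\mathcal C_k$ contribute $O(p\rho)$. Those outside $\mathcal C_k$ have $|x|\le C\delta/(1-y\xi_k)$ by (9) and (18), so they contribute $O(\delta)$ by Lemma 1.1(c). Both terms are $o(p)$. ∎

**Lemma 5.4.** Fix a class $k$ and $\tau\in(0,1]$. Choose $r'\in(r_k-\tau,r_k)$ so that $\hat v_k'(r')<0$ and
$$r'+\hat v_k(r')/|\hat v_k'(r')|<r_k+\tau .$$
Let $T_k$ be the time at which $y=y_\delta+\varepsilon r'$, or $t^*$ if that comes first. Then $v\ge1/C$ before $T_k$, and $T_k\le C/\delta$. If $T_k<t^*$, then
$$|z(T_k)|\ge p/C,\qquad Y(T_k)\le y_\delta+\varepsilon(r_k+\tau). \tag{19}$$
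Here $C$ may depend on $\tau$ and $r'$.

*Proof.* Such an $r'$ exists because $U/|U'|\to0$ at $s_*$. Put $\eta=\hat v_k(r')/2$. We follow (10) until $T_k$ or until $v$ falls to $\eta$, whichever comes first. There are three ranges of $y$.

*Before the edge.* For $y\le1-\varepsilon$, put $\tilde q=\omega/(\delta_kv^2)$ and $\tilde B=E[x]/(\delta_kv^2)$. By (10), $\tilde q$ solves (11) with $\tilde B$ in place of $B$, and $d\log v/dy=\tilde q-\beta\tilde B$. Lemma 5.3(a) gives $\tilde B=B+o(1)$. By Gronwall's inequality, $\tilde q=q+o(1)$ uniformly. Hence $v\ge v_*-o(1)$ on this range. At its right end, $v=v_*+o(1)$ and $\omega=O(\delta)=o(p)$.

*From the edge to the burst.* This is the range $1-\varepsilon\le y\le y_\delta-R\varepsilon$. In Case 1 we take $R=1$, so it is a single point. In Case 2 we fix a large $R$. Lemma 5.1(c) bounds both $|z|$ and $\omega$ by $C\delta+CQ(y+\varepsilon)$. Since $d(v^2)/dy=2z/\delta_k$, equations (1) and (2) give
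$$|v-v_*|+\omega/p\le Ce^{-R}+o(1)$$
throughout the range, with $C$ independent of $R$.

*The burst.* Write $y=y_\delta+\varepsilon r$, $z=pZ$ and $\omega=p\Omega$. On $-R\le r\le r'$, Lemma 5.3(b) turns (10) into
$$\frac{dv}{dr}=\frac Z{\sigma v},\qquad \frac{d\Omega}{dr}=\frac{(1-\beta)Z^2}{\sigma v^2},\qquad Z=\Omega-\frac\beta\alpha S(r)+o(1). \tag{20}$$
Without the $o(1)$ term, differentiating $Z=\sigma vv'$ shows that this system is equivalent to (14).

In Case 1, the initial data converge to those of $\hat v_k$. In Case 2, the initial data of the unperturbed system satisfy $v=v_*+O(e^{-R})$ and $v'=O(e^{-R})$ for small $\delta$, as do those of $\hat v_k$. Write (14) for $v^{1+\beta}$ in the integral form (13), starting from $-R$. The affine terms for the two solutions differ by $O(Re^{-R})$. The kernel is bounded by a multiple of $(r'-r)e^r$, which is integrable on $(-\infty,r']$. Gronwall's inequality then shows that the two solutions and their first derivatives differ by $O(Re^{-R})$.

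For fixed $R$, the $o(1)$ term in (20) changes the solution by $o(1)$. We let $\delta\to0$ and, in Case 2, then let $R\to\infty$. It follows that $v$ does not fall to $\eta$. Since $\dot y=\lambda\delta_kv^2$, this gives $T_k\le C/\delta$. If $r'$ is reached, then at that point
$$v=\hat v_k(r')+o(1),\qquad Z=\sigma\hat v_k(r')\hat v_k'(r')+o(1).$$
Since $Y=y_\delta+\varepsilon(r+\sigma v^2/|Z|)$, we obtain (19). ∎

### 5.3 Phase 2: Permanent Silence

After a burst, the suppressed neurons drift back toward zero from below. Even a small late drop in inhibition could make their responses positive and start another burst. We now exclude this. The main step is to bound the fraction of neurons that are still undecided at time $t$.

Apply Lemma 5.4 with $\tau=1$, and choose $T=C/\delta$, with $C\ge1$, larger than every $T_k$. If $t^*>T$, then (19) holds for every class. For $t\ge T$, Lemma 5.1(a) gives $|z|/v\ge p/C$. Since $\frac d{dt}v^{-1}=\lambda|z|/v$, we have
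$$\frac{\delta_kv^2}{|z|}\le C\varepsilon v\le1\quad(t\ge T),\qquad v\le\frac C{pt}\quad(t\ge2T). \tag{21}$$
Also, by Lemma 5.1(b), a neuron with $c_k(t)>0$ at a time $t\ge T$ lies in $\mathcal C_k$.

**Lemma 5.5.** Let $\mathcal U_k(t)$ be the set of neurons that are asleep at time $t$ and have $c_k(t)>0$. For $t\ge2T$,
$$\Pr(\mathcal U_k(t))\le C/t.$$

*Proof.* Take $\xi,\tilde\xi\in\mathcal U_k(t)$ that differ only in coordinate $k$. Mark the quantities of the second neuron with a tilde, and put $\Delta=\mathbf c-\tilde{\mathbf c}$. The common input cancels in (7), leaving
$$\dot\Delta_l=\lambda_l(c_l+\tilde c_l)\Delta_l+O\big((\theta+\tilde\theta)|\Delta|\big).$$
For $s'\le s\le t$, let $G_l(s,s')=\exp\int_{s'}^s\lambda_l(c_l+\tilde c_l)$. Both responses to class $k$ are positive on $[0,t]$, so $G_k\ge1$. For $l\ne k$, Lemma 5.1(d) gives $G_l\le e^{16y_l}\le C$. Thus $G_l\le CG_k$ for all $l$.

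Put $\hat\Delta(s)=\Delta(s)/G_k(s,0)$. Only coordinate $k$ of $\Delta(0)$ is nonzero, so variation of constants yields
$$|\hat\Delta(s)-\Delta(0)|\le C\int_0^s(\theta+\tilde\theta)\,|\hat\Delta| .$$
By Lemma 5.2(a) and Gronwall's inequality,
$$|\Delta_k(t)|\ge\tfrac12G_k(t,0)\,|\Delta_k(0)|. \tag{22}$$

Next, $x=c_k-z$ is positive and satisfies $\dot x\le\lambda(c_k+z)x$. The same holds for $\tilde x$. Therefore
$$G_k(t,0)\ge\frac{x(t)\,\tilde x(t)}{x(0)\,\tilde x(0)\,v(t)^2}.$$
Insert this in (22), and use $x(t),\tilde x(t)>|z(t)|$:
$$|\xi_k-\tilde\xi_k|\le\Big|\frac1{\xi_k}-\frac1{\tilde\xi_k}\Big|\le2\delta_kv^2\Big|\frac1{x(t)}-\frac1{\tilde x(t)}\Big|\le\frac{2\delta_kv^2}{|z|}.$$
By (21), the right side is at most $C\varepsilon/(pt)$. Lemma 1.1(b) finishes the proof. ∎

**Lemma 5.6.** For $t\ge8T$, we have $\zeta(t)\le C/t$.

*Proof.* By (21), $\zeta\le2\max_k|z_k|$ after time $T$, so it suffices to bound each $|z_k|$. Fix $k$. For $s\ge4T$, let
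$$H(s)=E\big[\,1/\alpha-c_k(s);\ c_k(s)>0\,\big].$$
A neuron counted here either belongs to $\mathcal U_k(s/2)$ or woke in class $k$ by time $s/2$. Neurons of the first kind contribute at most $C/s$, by Lemma 5.5.

For neurons of the second kind, (17) holds on $[3s/4,s]$, because $s/4\ge1/\delta\gg1/\rho$. Using $I=|z|+\lambda\int z^2$ and the last inequality in (16), we get
$$\chi(s)\le Ce^{-s/C}+C\sup_{[3s/4,s]}\zeta^2+I(s)-I(3s/4)\le\frac C{ps}.$$
These neurons have probability at most $Cp$. Hence $H(s)\le C/s$.

Now let $4T\le s\le t$. Nonpositive responses stay nonpositive, so $E[c_k(t)]\le E[c_k^+(s)]+H(s)$. By Lemma 5.1(b) and (21), $E[c_k(s)]\ge E[c_k^+(s)]-2|z(s)|$. Since $I=gE[c_k]$, there is a constant $C_1$ with
$$J(s):=|z(t)|+\lambda\int_s^tz^2=|z(s)|+I(t)-I(s)\le C_1\big(|z(s)|+1/s\big).$$

Fix $t\ge8T$. If $|z(s)|\le1/s$ for some $s\in[t/2,t]$, then $|z(t)|\le4C_1/t$. Otherwise $J\le2C_1|z|$ on that whole interval, and
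$$J'=-\lambda z^2\le-\lambda J^2/(4C_1^2).$$
Integrating gives $|z(t)|=J(t)\le8C_1^2/(\lambda t)$. ∎

**Lemma 5.7.** For small $\delta$, $t^*=\infty$.

*Proof.* We show that each inequality in (16) holds with a margin on $[0,t^*)$.

First, Lemma 5.4 and the monotonicity of $Y$ give $y_k\le y_\delta+(A-1)\varepsilon$.

Second, we use $\zeta\le Cp$ before time $8T$ and Lemma 5.6 afterward. This gives
$$(t+1/\delta)\,\zeta(t)\le C/\varepsilon=o(p^{-1/2}). \tag{23}$$

It remains to bound $F_k=\beta\lambda_kE[\phi_k]$ from below. Neurons with $\xi_k\le-3/4$ form a fixed positive fraction and never wake. For them $c_k<0$ and $\phi_k\ge c_k^2$, and (7) gives
$$\frac d{dt}|c_k|^{-1}\le\lambda_k+\lambda_k\theta\,|c_k|^{-1}.$$
By Lemma 5.2(a), $|c_k|^{-1}\le C(t+1/\delta)$. Hence
$$E[\phi_k^+]\ge C^{-1}(t+1/\delta)^{-2}. \tag{24}$$

Let $t_0=1/(2\max_l\lambda_l\delta_l)$. For $t\le t_0$, every $y_l$ is at most $1/2$. Lemma 5.1(b,c) then shows that all responses are $O(\delta)$. So $\phi_k^-\le C\delta^3$, and $F_k\ge\delta^2/C$ on this interval.

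If $t_0<t^*$, Lemma 5.1(a) now gives $|z_k|/v_k\ge\delta/C$ at $t_0$, and hence $Y_k(t_0)\le C$. For $t\ge t_0$, a positive $c_k$ therefore requires $\xi_k>1/C$. In particular, $c_k\le0$ on every cap $\mathcal C_l$ with $l\ne k$.

Since $c_k\le1/\alpha_k$, we have $\phi_k^-\le c_k^+\sum_{l\ne k}\alpha_lc_l^2$. For $t\ge t_0$ and $l\neq k$, we bound $E[c_k^+c_l^2]$ on three sets, using Lemma 5.1(c,d).

- Where $\xi_l\le3/4$, the contribution is at most $64\zeta^2E[c_k^+]\le Cp\zeta^2$.
- Where $\xi_l>3/4$ and $\xi\notin\mathcal C_l$, we have $c_k^+\le8\delta_k$. The contribution is at most $C\delta\zeta^2$.
- On $\mathcal C_l$, the contribution is zero.

With (23), this gives
$$E[\phi_k^-]\le Cp\zeta^2\le C\,\frac p{\varepsilon^2}\,(t+1/\delta)^{-2}.$$
Since $p=o(\varepsilon^2)$, the positive part (24) dominates. So $F_k\ge C^{-1}(t+1/\delta)^{-2}$ on all of $[0,t^*)$.

If $t^*$ were finite, the bounded functions $z_k$ would extend past it, and all the inequalities (16) would still hold strictly at $t^*$. This is a contradiction. ∎

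### 5.4 Proof of Theorem 4.3

All the lemmas now hold for all time. A neuron that never wakes has $\int_0^\infty\theta<\infty$ by Lemma 5.2(a). Its velocity is bounded by (5), so it falls silent.

Consider a neuron that wakes in class $k$. Its other responses are at most $8\zeta$ in absolute value, and $\zeta\to0$. Since $F_k>0$ and $\int_0^\infty F_k\le Cp$, inequality (17) gives $\chi\to0$. So this neuron becomes selective for class $k$.

Thus $\pi_k$ is the fraction of neurons that ever wake in class $k$. Fix $\tau\in(0,1]$ and apply Lemma 5.4. Lemma 5.3(b) at time $T_k$ gives a lower bound for $\pi_k$. For an upper bound, a neuron that wakes in class $k$ has $c_k>0$ at all times, so $Y(T_k)\xi_k>1$. Together these give
$$Q\big(y_\delta+\varepsilon(r_k-\tau)\big)-o(p)\le\pi_k\le Q\big(y_\delta+\varepsilon(r_k+\tau)\big).$$
Divide by $p$ and use (1). Letting $\delta\to0$ and then $\tau\to0$ proves (15). ∎

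## 6 Finite Networks and Stochastic Approximation

We now return to the rule of Definition 2.1. The argument combines the usual finite-time comparison of a stochastic algorithm with its expected update and the coupling method for mean-field limits [10].

**Theorem 6.1.** Fix a sufficiently small $\delta$ and a tolerance $h\in(0,1/2)$. Run (3) for $\lfloor t/\gamma\rfloor$ steps, with $n$ neurons started from independent copies of $\delta\xi$. Let $n_k$ count the neurons whose mean response vector is within $h$ of $\mathbf e_k/\alpha_k$. For every sufficiently large $t$,
$$\lim_{n\to\infty}\ \limsup_{\gamma\to0}\ \Pr\big(|n_k/n-\pi_k|>h\pi_k\big)=0 .$$

*Proof.* By Theorem 4.3, for every large $t$, the set of $\xi$ for which $\mathbf c(t,\xi)$ is at distance at least $h/2$ from its limit has probability below $h\pi_k/2$. Fix such a $t$.

The expected update of the finite network is (4) with $E$ replaced by the average over $\xi^1,\dots,\xi^n$. It obeys the bound (5), by the same proof. Let $D(s)$ be the largest distance between a neuron of this network and the corresponding $\mathbf w(s,\xi^i)$. Then
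$$D(s)\le C\int_0^s\Big(D(s')+\Big|\frac1n\sum_i\mathbf w(s',\xi^i)-E[\mathbf w(s')]\Big|\Big)ds'.$$
The second term of the integrand has expectation $O(n^{-1/2})$. By Gronwall's inequality, $D(t)\to0$ in probability as $n\to\infty$.

For fixed $n$, each increment of (3) is $\gamma$ times the sum of the expected update and a martingale difference. Stop the process when it reaches distance 1 from the solution of the expected update. Until then, the martingale differences have bounded conditional variance, because the three samples are independent given the class and have finite second moments. By Doob's inequality, the accumulated noise is uniformly $O(\sqrt{\gamma t})$ in probability. The discrete Gronwall inequality shows that the stochastic trajectory converges in probability to the expected one as $\gamma\to0$.

So, with probability tending to one, every neuron's response vector is within $h/2$ of $\mathbf c(t,\xi^i)$. Distinct limiting responses are at distance at least 1. Outside the exceptional set, neuron $i$ is therefore counted in $n_k$ exactly when $\xi^i$ becomes selective for class $k$. The law of large numbers completes the proof. ∎

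## 7 Conclusion

We have found the state that a large, uniformly inhibited triplet BCM network reaches from small random weights. Every class is learned, by a number of neurons that is a power of its probability, and the rest of the population is silent. The strength of inhibition changes only the common prefactor. The edge of the initial distribution sets the exponent. With the smooth bump and means of equal length, the network matches the mixture weights, although no part of the rule compares them.

The result has limits. It requires orthogonal means, and the limit $\delta\to0$ is taken with the dimension and the mixture fixed. The small parameter in the proof is $\varepsilon$, which decreases slowly with $\delta$. Gaussian initial weights and the uniform ball in dimensions at most three are not covered. Finally, silence is permanent for the population equation, but for a finite noisy network we have proved the law only at fixed, arbitrarily large times. The silent state is not Lyapunov stable, and we leave open whether noise eventually recruits those neurons.
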